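# On the Capacity of Gaussian Diamond Channels with Many Relays and Strong Backward Links

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the real, full-duplex Gaussian two-way diamond channel with $N$ relays. In the linear deterministic model, the capacity of each direction does not depend on the gains of the other. We show that the Gaussian channel behaves differently when $N$ is large.

Let $\bar C$ be the forward cut-set bound. For every $N$ and all forward gains, the forward rate $\bar C-6\log_2(1+\bar C)-23$ is achievable once the backward gains exceed a threshold that depends on $N$ and the forward gains. The same rate is achievable with noiseless feedback from the relays to the source. In both settings the cut-set bound is therefore asymptotically tight at high rates, uniformly in the number of relays.

We then find the largest high-rate gain that backward links can provide. They never multiply the one-way capacity by more than $2+o(1)$. On a family of non-reciprocal channels, adaptive terminals attain a factor $2-o(1)$ over all non-adaptive codes, in both directions at once.

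## I. Introduction

A terminal in Shannon's two-way channel [1] may adapt its input to what it has received. Whether this helps is a basic question about any two-way system. It does not help on the point-to-point Gaussian channel [2], and it gives little or nothing on several single-hop networks [3].

Ashraphijuo, Aggarwal and Wang [4] considered two terminals joined by two parallel relays. In the linear deterministic model of [5], they proved that both directions reach their one-way capacities together, whatever the forward and backward gains. They also obtained constant gaps for special Gaussian cases. For a fixed number of relays, noisy network coding [6] gives a constant gap for all Gaussian gains. In the same spirit, [7] shows that a Gaussian unicast network has an acyclic subnetwork with approximately the same capacity. These results suggest that backward links are of little use to the forward direction. Their error terms, however, grow with the size of the network.

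The one-way diamond channel goes back to Schein and Gallager [8]. Niesen and Diggavi [9] asked for approximations of its capacity that are uniform in the number $N$ of relays. They obtained a gap of 1.8 bits when all relays have the same gains, and a factor $O(\log^4N)$ for arbitrary gains. An additive gap of $O(\log N)$ for arbitrary gains was proved in [10], [11]. This gap has the same order as the beamforming gain, and it can be as large as the capacity itself. In general Gaussian networks, some dependence of the gap on the network size is unavoidable [12].

Our main result is that strong backward links remove the dependence on $N$. For arbitrary forward gains, they bring the forward capacity within $6\log(1+\bar C)+23$ bits of the cut-set bound $\bar C$. If the forward gains are at most polynomial in $N$, this gap is $O(\log\log N)$. The result is an asymptotic, many-relay counterpart of the theorem of Cover and El Gamal [13] that complete feedback makes the cut-set bound tight for a single relay.

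The improvement does not come merely from a sharper analysis. We construct channels on which adaptation nearly doubles both rates, and we show that two is the largest possible factor at high rates. Factor-two limits on the value of feedback are classical for colored Gaussian channels [14] and Gaussian multiple-access channels [15].

The scheme rests on the following observation. Many weak relays can combine their observations over the air, but the noise that they forward hides the signals of other relays. If the source learns this noise *before it is forwarded*, it can have those other relays cancel it.

Successive correction of errors comes from Schalkwijk and Kailath [16], and was combined with modulo arithmetic in [17]. We also use Tomlinson–Harashima precoding [18] and computation of sums over a multiple-access channel [19]. As in [9], we keep the conditioning in the cut-set bound and sort the relays into classes of similar gain. We evaluate the bound on a random cut, using the estimator of Horvitz and Thompson [20].

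Section II gives the model and the results. Section III extracts layers of relays from the cut-set bound, and Section IV builds the scheme on them. Section V proves the factor-two limit, and Section VI shows that it is attained. Section VII concludes. The two lemmas behind the converse of Section VI are proved in the appendices.

## II. Capacity of the Gaussian Two-Way Diamond Channel

### A. Channel Model

Terminals $A$ and $B$ exchange independent messages through relays $1,\dots,N$. At each time,

$$
Y_i=h_{Ai}X_A+h_{Bi}X_B+Z_i,\qquad
Y_B=\sum_i h_{iB}X_i+Z_B,\qquad
Y_A=\sum_i h_{iA}X_i+Z_A .
$$

The gains are real, fixed and known to all nodes. The noises are independent standard Gaussian variables, and every node has expected average power at most one.

The input of a relay depends on its past outputs. The input of a terminal depends on its message and its past outputs. A code is *non-adaptive* if the input of each terminal depends on its message alone. The rates of the messages of $A$ and $B$ are $R_A$ and $R_B$. Logarithms are binary, and $c$ denotes absolute constants that may differ between occurrences.

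We call $h_{Ai},h_{iB}$ the forward gains and $h_{Bi},h_{iA}$ the backward gains. Since a relay can flip signs, we assume $a_i\triangleq h_{Ai}\ge0$ and $b_i\triangleq h_{iB}\ge0$. The *one-way capacity* $C^0_{AB}$ is the forward capacity when all backward gains are zero.

Let $\mathsf K$ be a second-moment matrix of $(X_1,\dots,X_N)$ with diagonal entries at most one. Let $\Omega$ be the set of relays on $A$'s side of a cut. Write $V_{\mathsf K}(\Omega)$ for the least mean-square error in estimating $\sum_{i\in\Omega}b_iX_i$ linearly from $(X_i)_{i\notin\Omega}$. The cut-set theorem [21], with Gaussian bounds on the entropies, gives

$$
R_A\le \bar C_{AB}\triangleq\sup_{\mathsf K}\min_{\Omega}\Big\{\tfrac12\log\Big(1+\sum_{i\notin\Omega}a_i^2\Big)+\tfrac12\log\big(1+V_{\mathsf K}(\Omega)\big)\Big\}. \tag{1}
$$

This bound holds for adaptive codes and all backward gains. It also holds with noiseless feedback to $A$. The bound $\bar C_{BA}$ is defined symmetrically.

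### B. Main Results

**Theorem 1.** *Let $N$ and the forward gains be arbitrary. Put $H=1+\max_i\max\{a_i,b_i\}$ and*

$$\beta=c\big((1+\bar C_{AB})\log(2N)+\log H\big)$$

*for a sufficiently large absolute constant $c$. If every backward gain has magnitude at least $\Gamma\ge2^\beta$, then the pair*

$$
R_A=\big(\bar C_{AB}-6\log(1+\bar C_{AB})-23\big)^+,\qquad R_B=\log\Gamma-\beta \tag{2}
$$

*is achievable. The same $R_A$ is achievable on the one-way channel with noiseless feedback from the relays to $A$.*

**Remark 1.** If the magnitudes of the backward gains lie in $[\Gamma,\alpha\Gamma]$, then $\bar C_{BA}\le\log\Gamma+\frac12\log(2N\alpha^2)$. The backward rate in (2) then stays within a bounded distance of its own cut-set bound as $\Gamma\to\infty$. This distance depends on $N$, $\alpha$ and the forward gains.

**Theorem 2.** *For every $N$ and all forward gains,*

$$C^0_{AB}\ge\tfrac12\bar C_{AB}-c\log(2+\bar C_{AB}).$$

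*Hence, for any backward gains, every achievable forward rate is at most $2C^0_{AB}+c\log(2+C^0_{AB})$.*

**Theorem 3.** *For every integer $\sigma\ge1$ there is a non-reciprocal two-way diamond channel with $N=2(\sigma2^{6\sigma}+1)$ relays on which*

$$R_A=R_B=\big(2\sigma-6\log(2\sigma+2)-24\big)^+$$

*is achievable, while non-adaptive codes must satisfy*

$$R_A,\ R_B\le\sigma+\tfrac12\log\sigma+c .$$

*Both one-way capacities obey the same upper bound.*

The additive gain in Theorem 3 is $(\frac16-o(1))\log N$ bits per direction. By (1) and [10], the gain over the one-way capacity is always $O(\log N)$, so this order is the largest possible.

## III. From Cuts to Layers of Relays

In Sections III–V we write $C=\bar C_{AB}$ and assume $C\ge50$. For smaller $C$, Theorem 2 is trivial, the forward rate in (2) is zero, and the backward rate is achieved by decode-and-forward through one relay.

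The first lemma says that, at each resolution $1/t$, the relays have enough receive gain and transmit power to pass on the source signal.

**Lemma 1.** *For $2\le t\le2^{C-1}$, define*

$$u_i=\min\big\{a_i^2/t^2,\ \ 2^{-C}b_i\min(a_i,t)\big\}.$$

*Then $\sum_iu_i\ge\frac12$.*

*Proof.* Suppose that $U=\sum_iu_i<\frac12$. Call relay $i$ strong if $a_i>t$, and weak otherwise. A strong relay has $u_i<1<a_i^2/t^2$, so $u_i=2^{-C}b_it$. Hence $\sum_{\rm strong}b_i\le U2^C/t$.

Choose a random cut as follows. Strong relays stay on $A$'s side. Each weak relay independently joins $B$'s side with probability $p_i=u_it^2/a_i^2$, where $p_i=1$ if $a_i=0$. Let $\xi_i$ indicate this event. Then

$$\mathbb E\sum_{i\notin\Omega}a_i^2\le Ut^2\le t^2/2 .$$

Fix $\mathsf K$, and consider

$$\sum_{\rm strong}b_iX_i+\sum_{\rm weak}b_i(1-\xi_i/p_i)X_i .$$

Terms with $p_i=0$ have $b_i=0$ and are omitted. This expression differs from $\sum_{i\in\Omega}b_iX_i$ by a linear combination of inputs outside $\Omega$. The factors $1-\xi_i/p_i$ are independent and have mean zero, so

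$$\mathbb E\,V_{\mathsf K}(\Omega)\le\Big(\sum_{\rm strong}b_i\Big)^2+\sum_{\rm weak}b_i^2\,\frac{1-p_i}{p_i}.$$

If $0<p_i<1$, then $u_i=2^{-C}a_ib_i$ and $b_i^2/p_i=u_i4^C/t^2$. It follows that $\mathbb E\,V_{\mathsf K}(\Omega)\le(U^2+U)4^C/t^2\le4^C/t^2$.

The minimum in (1) is at most the average over the random cut. Jensen's inequality and the range of $t$ now give

$$4^C\le\Big(1+\frac{t^2}2\Big)\Big(1+\frac{4^C}{t^2}\Big)\le\frac{3t^2}{4}\cdot\frac{5\cdot4^C}{4t^2}<4^C,$$

a contradiction. ∎

Let $Q=2^q$ be the power of two with $16C^2\le Q<32C^2$.

**Lemma 2.** *There are integers $0=n_1<n_2<\dots<n_{L+1}=\lfloor C\rfloor-1-q$ and probability vectors $(w_{ij})_{i=1}^N$, $1\le j\le L$, with the following properties. Writing $m_j=2^{-n_j}$,*

$$\sum_{i:\,w_{ij}>0}\frac{w_{ij}^2}{a_i^2}\le\frac{2C\,m_{j+1}^2}{Q^2}, \tag{3}$$

$$w_{ij}\le2C\,2^{-C}\,b_i\min\Big\{a_i,\frac{2Q^2}{m_j}\Big\}. \tag{4}$$

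*Moreover, for $j\ge2$,*

$$m_{j+1}\le m_j/Q,\qquad\text{and}\qquad a_i\ge Q/m_j\ \text{ whenever }w_{ij}>0. \tag{5}$$

*Proof.* We construct the integers in decreasing order. Given the current integer $n'\ge1$, apply Lemma 1 with $t=2^{n'+q}$. Assign relay $i$ to the class

$$\min\{n'+q,\ \lfloor\log\max(a_i,1)\rfloor\}.$$

There are at most $C$ classes, so the $u_i$ of some class $\ell$ have a sum $U'\ge1/(2C)$. Put $w_i=u_i/U'$ on this class and $w_i=0$ elsewhere. The next integer is

$$n=\max\{0,\ \min(n',\ell)-q\}<n'.$$

Since $u_i\le a_i^2/t^2$, we have $\sum w_i^2/a_i^2\le1/(U't^2)$, which gives (3). Since $\ell\le n+2q$, the members of the class satisfy $\min(a_i,t)\le2^{\ell+1}\le2Q^22^n$, which gives (4). If $n>0$, then $n\le n'-q$ and $a_i\ge2^\ell\ge Q2^n$, which gives (5). Repeat until $n=0$. ∎

We call the support of $(w_{ij})_i$ *layer $j$*. A relay may belong to several layers. Note that $L\le C$, $m_1=1$, and

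$$2Q\,2^{-C}\le m_{L+1}\le4Q\,2^{-C}. \tag{6}$$

We also fix

$$\rho=\frac{C+1}{C-1},\qquad\lambda=\frac{2^C}{72C^2Q^2}.$$

Then $\rho^L\le9$ and $\log\lambda\ge C-6\log C-16.2$.

## IV. Approaching the Cut-Set Bound

This section proves Theorem 1. The scheme delivers a real *target* $\theta\in[-\frac14,\frac14]$ to $B$ as $\lambda\theta$ plus a small error. We first assume that $B$ is silent and that $A$ has noiseless feedback. Section IV-C removes both assumptions.

### A. Transmission and Relay Strategies

**One channel use serves all layers.** At each time, $A$ holds one value $s_j$ for each layer, with

$$|s_1|\le\tfrac14,\qquad|s_j|\le(1-1/C)\,m_j/2 . \tag{7}$$

It sets $x_{L+1}=0$. For $j=L,\dots,1$, it lets $x_j$ be a point of $x_{j+1}+m_{j+1}\mathbb Z$ nearest to $s_j$. It transmits $X_A=x_1$. Thus

$$|x_j-s_j|\le m_{j+1}/2,\qquad X_A-x_j\in m_j\mathbb Z,\qquad|X_A|\le\tfrac12 .$$

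For $j\ge2$, let $[\cdot]_j$ denote reduction modulo $m_j$ into $[-m_j/2,m_j/2)$. Let $[\cdot]_1$ be the identity. A relay $i$ in layer $j$ computes $w_{ij}[Y_i/a_i]_j$ and rounds it toward zero to a multiple of

$$\delta_j=\frac{m_{j+1}}{8CN}.$$

It stores the result $v_{ij}$. Relays outside layer $j$ have $v_{ij}=0$. Put $\hat x_j=\sum_iv_{ij}$.

**Lemma 3.** *For any values satisfying (7), and each $j$,*

$$\Pr\Big\{|\hat x_j-x_j|>\frac{m_{j+1}}{2C}\Big\}\le C^{-4}.$$

*Proof.* Write $[Y_i/a_i]_j=x_j+Z_i/a_i-\nu_im_j$ with integers $\nu_i$. The error has three parts, and we bound each by $m_{j+1}/(8C)$.

Rounding contributes at most $N\delta_j=m_{j+1}/(8C)$.

By (3), the Gaussian term $\sum_iw_{ij}Z_i/a_i$ has variance at most $m_{j+1}^2/(128C^3)$. It exceeds the threshold with probability at most $2e^{-C}$.

The wraparound term $m_j\sum_iw_{ij}\nu_i$ vanishes for $j=1$. For $j\ge2$, (5) and (7) give $|x_j|\le m_j/2-m_j/(4C)$ and $1/a_i\le m_j/Q$. Hence $\nu_i=0$ when $|Z_i|<4C$, and $|\nu_i|\le|Z_i|$ otherwise. So $\mathbb E|\nu_i|\le e^{-8C^2}$. By Markov's inequality, this term exceeds the threshold with probability at most $8C2^Ce^{-8C^2}$.

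For $C\ge50$ the two probabilities add to less than $C^{-4}$. ∎

**One target passes through the layers in turn.** The target that enters at time $\tau$ uses layer $j$ at time $\tau+2(j-1)$. A new target enters at every time, and unused layers carry the value zero.

From now on, $s_j$, $v_{ij}$ and $\hat x_j$ refer to one target, at the time when it uses layer $j$. The source sets

$$s_1=\theta,\qquad s_{j+1}=(s_j-\hat x_j)/\rho ,$$

and clips $s_{j+1}$ to the range in (7) if necessary. Because of the clipping, (7) always holds, and the failure of one target does not affect Lemma 3 for the others.

At time $\tau+2L$, relay $i$ transmits

$$X_i^{\rm f}=\frac\lambda{b_i}\sum_{j=1}^L\rho^{j-1}v_{ij}, \tag{8}$$

or zero if $b_i=0$.

To check the power, note that $|v_{ij}|\le w_{ij}m_j/2$ for $j\ge2$, and that $\|v_{i1}\|_2\le w_{i1}(\frac12+1/a_i)$. By (4), both bounds are at most $4CQ^22^{-C}b_i$. Therefore, for every sequence of targets,

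$$\|X_i^{\rm f}\|_2\le36C^2Q^22^{-C}\lambda=\tfrac12 . \tag{9}$$

### B. Achieving the Forward Rate

Suppose that the bad event of Lemma 3 occurs at none of the $L$ steps of a target. Then

$$|s_j-\hat x_j|\le(1+1/C)\,m_{j+1}/2,$$

so no clipping takes place. The recursion telescopes to

$$\theta=\sum_{j=1}^L\rho^{j-1}\hat x_j+\rho^Ls_{L+1}.$$

By (6), $\lambda\rho^L|s_{L+1}|\le1$. Hence, with probability at least $1-C^{-3}$,

$$\Big|\sum_ib_iX_i^{\rm f}-\lambda\theta\Big|\le1 . \tag{10}$$

**Lemma 4.** *Let $\theta$ be uniform on $[-\frac14,\frac14]$. If $\Pr\{|Y-\lambda\theta-Z_B|>2\}\le1/C$, then*

$$I(\theta;Y)\ge C-6\log C-23 .$$

*Proof.* Let $p$ be the probability of the bad event. Revealing its indicator costs at most one bit. On the bad event, the entropy of $\theta$ is at most $h(\theta)=-1$. On the good event, $Y-\lambda\theta$ has conditional second moment at most $9/(1-p)$, so the entropy of $\theta$ given $Y$ is at most $3.65-\log\lambda$. Thus

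$$I(\theta;Y)\ge(1-p)(\log\lambda-4.65)-1\ge\log\lambda-6.65,$$

where we used $p\log\lambda\le1$. ∎

Run the scheme in frames of $F$ targets and $F+2L$ channel uses, and reset all nodes between frames. The frames are independent uses of a memoryless channel. With independent uniform targets, the mutual information of a frame is at least the sum of the individual mutual informations. Outer coding over frames, with $F\to\infty$, achieves the rate in Lemma 4. This proves the feedback statement of Theorem 1.

### C. Using the Backward Links

The source needs only the $L$ sums $\hat x_j$. The relays send them at an amplitude that $B$ barely notices, together with the message of $B$. Put

$$T=NHC^2,\qquad D=9N^2,\qquad M=\Big\lfloor\frac{\Gamma}{4NHTD^L}\Big\rfloor,\qquad\Delta=2TMD^L .$$

The choice of $\beta$ ensures $M\ge1$. Also $\Delta/\Gamma\le1/(2NH)$.

**From $B$ to the relays.** To send $k\in\{0,\dots,M-1\}$, terminal $B$ transmits $3Tk/\Gamma$, which is at most one. At relay $i$ this signal lies on a lattice of spacing at least $3T$. The relay finds the nearest lattice point, with index $\hat k_i$, and subtracts it. It uses the remainder in place of $Y_i$ in Section IV-A.

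The remainder equals $a_iX_A+Z_i$ whenever $|Z_i|<T$. Its magnitude never exceeds $|a_iX_A+Z_i|$, so (9) still holds.

**From the relays to $A$.** From the observation made at one time, relay $i$ forms the integer

$$z_i=\mathbf 1\{i=1\}\,(\hat k_1\bmod M)+M\sum_{j=1}^LD^{j-1}\big((v_{ij}/\delta_j)\bmod9N\big).$$

At the next time, it rounds its forward signal (8) toward zero to a multiple of $\Delta/h_{iA}$, adds $2Tz_i/h_{iA}$, and transmits the result.

Each of these two changes has magnitude at most $\Delta/\Gamma$. By (9), the power constraint holds. The signal at $B$ changes by at most $2NH\Delta/\Gamma\le1$.

Terminal $A$ receives

$$Y_A=2T\Big(MD^L\cdot(\text{an integer})+\sum_iz_i\Big)+Z_A .$$

If $|Z_A|<T$, rounding and reduction modulo $MD^L$ recover $\sum_iz_i$. No carries occur between the digits, since $N(9N-1)<D$. So $A$ learns each integer $\hat x_j/\delta_j$ modulo $9N$. Outside the bad event of Lemma 3, this integer is within $4N$ of the known number $x_j/\delta_j$, and $A$ recovers it exactly. The value arrives in time for the next step of the target.

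**The two rates.** By Chebyshev's inequality, the new failure events have probability at most $(N+1)/T^2\le2C^{-4}$ per step. The total failure probability of a target is thus below $1/C$. Together with (10), this gives the hypothesis of Lemma 4.

The lowest digit read by $A$ is $k+e$ modulo $M$, where the integer $e$ collects the two rounding errors. We have $|e|\le2+|Z_1|+|Z_A|$, so $e$ has entropy at most $c$. A uniform $k$ therefore conveys at least $\log M-c\ge\log\Gamma-\beta$ bits.

The frames now form a memoryless two-way channel. Shannon's inner bound [1], with independent uniform inputs, achieves both rates together. This completes the proof of Theorem 1. ∎

## V. Backward Links at Most Double the Capacity at High Rates

We prove Theorem 2 with two one-way strategies. Let

$$\kappa=\max_j\,(n_{j+1}-n_j)$$

be the width of the widest layer.

### A. Amplify-and-Forward Through the Widest Layer

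Let $j$ attain the maximum, and let $X_A$ be Gaussian with variance $m_j^2$. Each relay of layer $j$ forwards $\lambda w_{ij}Y_i/(a_ib_i)$, which meets the power constraint by (4).

By (3), the signal-to-noise ratio at $B$ is at least $m_j^2/(m_{j+1}^2+\lambda^{-2})$. By (6), $\lambda^{-1}\le36C^2Q\,m_{j+1}$. Hence

$$C^0_{AB}\ge\kappa-c\log C. \tag{11}$$

### B. Partial Decode-and-Forward Through the Layers

Put

$$r=\big(\min\{n_L,\ \log\lambda-\kappa\}\big)^+,\qquad r_j=\min\{n_j,r\}.$$

For $2\le j\le L$, submessage $j$ has rate $r_j-r_{j-1}$ and is to be decoded by layer $j$. By (5), the relays of this layer have signal-to-noise ratio at least $Q^24^{n_j}$. Gaussian superposition coding [21] supports these rates with power

$$\sum_{j=2}^L\frac{4^{r_j}-4^{r_{j-1}}}{Q^24^{n_j}}\le\frac L{Q^2}\le1 .$$

The relays of layer $j$ send a common codeword for submessage $j$, each with power $1/L$. Summing (4) over the layer shows that its gains $b_i$ add to at least $2^Cm_j/(4CQ^2)$. The codeword therefore reaches $B$ with amplitude at least $\lambda m_j$.

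Consider any set of submessages of positive rate, with least index $j$. Its total rate is at most

$$r-n_{j-1}\le\log\lambda-n_j=\log(\lambda m_j).$$

All multiple-access constraints hold, and so

$$C^0_{AB}\ge r\ge C-\kappa-c\log C. \tag{12}$$

Averaging (11) and (12) gives the first statement of Theorem 2. The second follows from (1). ∎

## VI. A Channel on Which Both Rates Nearly Double

### A. The Forward Network

Let $S=4^\sigma$ and $K=\sigma S^3$. The network has $K$ weak relays, with

$$a_i=b_i=a\triangleq\sqrt{S/K},$$

and one strong relay, with $a_0=S$ and $b_0=\sqrt S$.

Its cut-set bound $C$ satisfies

$$2\sigma-\tfrac12\le C\le2\sigma+1. \tag{13}$$

The upper bound comes from $\Omega=\emptyset$. For the lower bound, take $X_i=(aG+G_i)/\sqrt{1+a^2}$ at the weak relays, where $G$, the $G_i$ and $X_0$ are independent standard Gaussians.

A cut with the strong relay on $B$'s side has value at least $2\sigma$. For any other cut, let $f$ be the fraction of the weak relays on $A$'s side. Then

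$$V_{\mathsf K}(\Omega)\ge S+\frac{f^2S^2}{2\,(1+(1-f)S)} .$$

The value of the cut is at least $\frac12\log\big(S^2(1-f+f^2/2)\big)\ge2\sigma-\frac12$.

**Remark 2.** The weak relays can deliver about $\sigma$ bits by amplifying, and the strong relay can deliver about $\sigma$ bits by decoding. The amplified noise has power about $S$ at $B$, which covers the signal of the strong relay. We now show that no nonlinear relay operation avoids this conflict.

### B. The One-Way Converse

Consider a one-way code of length $n$, with source codeword $X$. The destination receives

$$Y=\sum_{i=1}^Kf_i(aX+Z_i)+V+Z .$$

Here $f_i:\mathbb R^n\to\mathbb R^n$ is the contribution of weak relay $i$, and $V$ is that of the strong relay. Given $X$, all these terms are independent. Define

$$p(x)=\sum_i\mathbb E|f_i(ax+Z_i)|^2,\qquad\mathsf A(x)=\frac1{\sqrt K}\sum_i\mathbb E\big[f_i(ax+Z_i)Z_i^{\mathsf T}\big].$$

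We use the power constraints only in the form

$$\mathbb E|X|^2\le n,\qquad\mathbb E\,p(X)+\mathbb E|V|^2\le2nS. \tag{14}$$

For a square matrix $\mathsf M$, put $\Lambda(\mathsf M)=\frac12\log\det(I+\mathsf M\mathsf M^{\mathsf T})$. The next two lemmas show that the same matrix controls the signal and the forwarded noise.

**Lemma 5.** *Let $\tilde X=X+W$, where $W$ is an independent standard Gaussian vector. Then*

$$h(Y\mid\tilde X)\le n\sigma+\mathbb E\,\Lambda(\mathsf A(X))+cn .$$

**Lemma 6.** *We have*

$$h(Y\mid X)\ge\mathbb E\,\Lambda(\mathsf A(X))-\tfrac n2\log\sigma-cn .$$

They are proved in Appendices A and B. Since $I(X;\tilde X)\le n/2$, they give

$$I(X;Y)\le I(X;\tilde X)+h(Y\mid\tilde X)-h(Y\mid X)\le n\big(\sigma+\tfrac12\log\sigma+c\big). \tag{15}$$

By Fano's inequality, the one-way capacity is at most $\sigma+\frac12\log\sigma+c$.

### C. Proof of Theorem 3

Take two disjoint sets of relays. The first has the forward gains of Section VI-A, with $h_{Bi}=0$ and $h_{iA}=\Gamma$. The second is its mirror image, with $A$ and $B$ exchanged.

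Under a non-adaptive code, the message of $B$ and the signals of the second set are independent of the message of $A$ and the signals of the first set. Reveal the signals of the second set to $B$. Then (15) bounds $R_A$, and by symmetry it bounds $R_B$. The same argument bounds the one-way capacities.

For achievability we may assume $C\ge50$, since otherwise the claimed rate is zero. Run the scheme of Section IV on each set, with $N$, $H$ and $T$ computed for that set alone. Set $M=1$, omit the lattice subtraction at the relays, and choose $\Gamma\ge4NHTD^L$.

At $A$, the first set contributes a multiple of $2T$. The second set and $Z_A$ contribute a term of $L^2$ norm at most $NH$. This term has magnitude less than $T$ with probability at least $1-C^{-4}$. In that case rounding separates the two contributions exactly. The multiple of $2T$ supplies the feedback, and the remainder supplies the observation of the target sent by $B$. The same holds at $B$.

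The failure probability of each target is still below $1/C$, so Lemma 4 applies in both directions. Coding over frames and (13) give the claimed rates. ∎

**Remark 3.** The converse also shows that uplink–downlink duality, which holds for amplify-and-forward relays under a sum power constraint [22], can fail for capacity by a factor approaching two. Keep the gains $a_i$ of Section VI-A, set every $b_i=\sqrt S$, and let the relays share a total power of two. Then (14) holds, so the one-way capacity is at most $\sigma+\frac12\log\sigma+c$.

Now reverse all links. The new source superposes codewords of powers $1-1/S$ and $1/S$. Every relay decodes the first at rate $\sigma-c$, and the strong relay re-encodes it with unit power. Each weak relay subtracts it and forwards the remainder with power $1/K$. The two streams are successively decodable at signal-to-noise ratios of at least $S$ and $S/4$. The reversed network thus has capacity at least $2\sigma-c$.

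## VII. Conclusions

With sufficiently strong backward links, or with noiseless feedback from the relays, every Gaussian diamond channel has forward capacity $\bar C-O(\log(2+\bar C))$, uniformly in $N$ and the forward gains. At high rates, the largest factor by which backward links can raise the capacity is two, and it can be approached in both directions at once. The independence of the two directions found in the deterministic model therefore fails at first order when there are many relays.

We have not shown that the logarithmic term in Theorem 1 is necessary. The threshold on the backward gains is large and has not been optimized. The first-order capacity region for intermediate backward gains, including general reciprocal gains, remains open.

## Appendix A: Proof of Lemma 5

Both appendices use two tools.

**An entropy inequality.** For a square-integrable random vector $U\in\mathbb R^n$, put $\mathcal H(U)=h(U+Z)-h(Z)$, where $Z$ is an independent standard Gaussian vector. Adding an independent vector to $U$ cannot decrease $\mathcal H$. For a standard Gaussian $G$ we have $\mathcal H(\mathsf MG)=\Lambda(\mathsf M)$. For any $E$, possibly dependent on $U$,

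$$|\mathcal H(U+E)-\mathcal H(U)|\le\tfrac n2\log\big(2+\mathbb E|E|^2/n\big)\le c\,(n+\mathbb E|E|^2). \tag{16}$$

Indeed, with another independent noise $Z'$,

$$\mathcal H(U+E)\le I(U,E;\,U+Z',\,U+E+Z)\le\mathcal H(U)+h(E+Z-Z')-h(Z).$$

Bound the entropy by that of a Gaussian vector, and then exchange the roles of $U$ and $U+E$.

**Hermite expansions.** Let $g=\sum_{d\ge0}g_d$ be the orthogonal Hermite expansion of a vector-valued function of a standard Gaussian vector. The following facts are standard [23]:

- The function $w\mapsto\mathbb E\,g(\eta w+\sqrt{1-\eta^2}Z)$ has components $\eta^dg_d$. This is Mehler's formula.
- The linear component is $g_1(w)=\mathbb E[g(Z)Z^{\mathsf T}]\,w$.
- With $\nabla$ the Jacobian and $\nabla^2$ the componentwise Laplacian, $\nabla g_d(w)\,w-\nabla^2g_d(w)=d\,g_d(w)$.
- We have $\mathbb E\|\nabla g_d\|_F^2=d\,\|g_d\|_2^2$.

**Proof of the lemma.** Define the smooth function

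$$\Phi(u)=\sum_i\mathbb E\,f_i\big(au+\sqrt{1-a^2}\,Z_i\big).$$

Given $X=x$, put $\phi(w)=\Phi(x+w)$. Its constant component is $\mu(x)=\sum_i\mathbb E f_i(ax+Z_i)$, and its linear component is $\sqrt S\,\mathsf A(x)w$. Mehler's formula, the Cauchy–Schwarz inequality and $a\le\frac12$ give

$$\sum_{d\ge2}d^2\|\phi_d\|_2^2\le4a^4K\,p(x)\le4p(x)/S. \tag{17}$$

Let $\mathsf J=\nabla\Phi(\tilde X)$, which is a function of $\tilde X$. By (14) and (17),

$$\mathbb E\|\mathsf J-\sqrt S\,\mathsf A(X)\|_F^2\le cn. \tag{18}$$

Since $\mathsf JW-\nabla^2\Phi(\tilde X)=\sum_dd\,\phi_d(W)$, we also have

$$\mu(X)=\Phi(\tilde X)+\nabla^2\Phi(\tilde X)-\mathsf JW+\sum_{d\ge2}(d-1)\phi_d(W).$$

The last sum has mean square at most $cn$. By (14), $Y-\mu(X)$ has mean square at most $cnS$. Therefore

$$Y=(\text{a function of }\tilde X)-\mathsf JW+\sqrt S\,E,\qquad\mathbb E|E|^2\le cn .$$

Factor the $n\times2n$ matrix $[-\mathsf J,\ \sqrt S\,I]$ as $(\mathsf J\mathsf J^{\mathsf T}+SI)^{1/2}\,\mathsf O$, where $\mathsf O$ has orthonormal rows. Applying $\mathsf O$ to the stacked vector $(W,E)$ gives a vector of mean square at most $cn$, whose conditional entropy is at most $cn$. Hence

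$$h(Y\mid\tilde X)\le\tfrac12\mathbb E\log\det(\mathsf J\mathsf J^{\mathsf T}+SI)+cn=n\sigma+\mathbb E\,\Lambda(\mathsf J/\sqrt S)+cn .$$

By (16) and (18), replacing $\mathsf J/\sqrt S$ with $\mathsf A(X)$ changes the last expectation by at most $cn$. ∎

## Appendix B: Proof of Lemma 6

Fix a codeword $x$, and abbreviate $p=p(x)$ and $\mathsf A=\mathsf A(x)$. Let $U_i$ be $f_i(ax+Z_i)$ minus its mean, and put $P=\sum_iU_i$. We prove

$$\mathcal H(P)\ge\Lambda(\mathsf A)-\tfrac n2\log\sigma-c\,(n+p/S). \tag{19}$$

The lemma follows by averaging over $X$, because the conditionally independent term $V$ cannot reduce entropy.

The idea is to correlate the noises of a small fraction of the relays. Their outputs then add to a nearly Gaussian vector, and we show that the remaining relays hide this vector.

**Step 1: Groups and blocks.** Divide the $K$ relays into $S$ blocks. Divide each block into $\sigma S$ groups of $S$ relays. For a group $\gamma$, put

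$$G_\gamma=S^{-1/2}\sum_{i\in\gamma}Z_i,\qquad U_\gamma=\sum_{i\in\gamma}U_i,\qquad p_\gamma=\mathbb E|U_\gamma|^2,\qquad\mathsf A_\gamma=\mathbb E[U_\gamma G_\gamma^{\mathsf T}].$$

Then $\sum_\gamma p_\gamma\le p$, $\|\mathsf A_\gamma\|_F^2\le p_\gamma$, and

$$\frac1{\sigma S}\sum_\gamma\mathsf A_\gamma=\frac{\mathsf A}{\sqrt\sigma}. \tag{20}$$

Mehler's formula with $\eta=S^{-1/2}$ gives $\mathbb E[U_\gamma\mid G_\gamma]=\mathsf A_\gamma G_\gamma+\psi_\gamma(G_\gamma)$, where

$$\|\psi_\gamma\|_2^2\le\Big(\frac1S\sum_{i\in\gamma}\|U_i\|_2\Big)^2\le\frac{p_\gamma}S. \tag{21}$$

**Step 2: The coupling.** In each block $l$, select a group $\gamma_l$ uniformly and independently. Draw one standard Gaussian vector $G$. Given $G$, generate the noises of the selected groups independently, each from its conditional law given $G_{\gamma_l}=G$. All other noises remain independent. Each block keeps its original law, and the blocks are conditionally independent given $G$.

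Entropies and mutual informations below are conditioned on the selection. Let $P_1=\sum_lU_{\gamma_l}$, and let $P_0$ be the sum over the unselected groups. Write

$$P_1=\mathsf AG/\sqrt\sigma+E .$$

The error $E$ is the sum of

$$\Big(\sum_l\mathsf A_{\gamma_l}-\frac{\mathsf A}{\sqrt\sigma}\Big)G,\qquad\sum_l\psi_{\gamma_l}(G),\qquad\sum_l\big(U_{\gamma_l}-\mathbb E[U_{\gamma_l}\mid G]\big).$$

Each of these has mean square at most $p/(\sigma S)$. For the first, use (20) and the independence of the selections. For the second, use (21) and the Cauchy–Schwarz inequality over the $S$ blocks. For the third, use conditional independence given $G$. Thus

$$\mathbb E|E|^2\le cp/S. \tag{22}$$

**Step 3: The common vector is hidden.** Split $Z$ into $S$ independent Gaussian vectors $Z^{(l)}$ of covariance $I/S$. Let $P^{(l)}$ be the sum of the $U_i$ over block $l$, and let $p^{(l)}$ be its mean square.

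Under the original law, the vectors $G_\gamma$ of a block are independent. Hence

$$\sum_{\gamma\text{ in block }l}I\big(G_\gamma;P^{(l)}+Z^{(l)}\big)\le\tfrac n2\log\big(1+Sp^{(l)}/n\big).$$

Under the coupling, the blocks are conditionally independent given $G$. By data processing and Jensen's inequality,

$$
I(G;P_0+P_1+Z)\le\sum_lI\big(G;P^{(l)}+Z^{(l)}\big)
\le\frac n{2\sigma}\log\Big(1+\frac pn\Big)\le c\,(n+p/S). \tag{23}
$$

The last step uses $\log S=2\sigma$.

**Step 4: Comparing entropies.** The vector $P_0$ is independent of $(G,P_1)$. By (16) and (22),

$$\mathcal H(P_0+P_1)\ge\mathcal H(P_1)\ge\Lambda(\mathsf A/\sqrt\sigma)-c\,(n+p/S).$$

Given $G$, the vector $P_0+P_1$ is a translate of $P_0+E$. Applying (16) conditionally, together with (22) and (23), gives

$$\mathcal H(P_0+P_1)=I(G;P_0+P_1+Z)+\mathcal H(P_0+E\mid G)\le\mathcal H(P_0)+c\,(n+p/S).$$

Finally, $\mathcal H(P_0)\le\mathcal H(P)$ and $\Lambda(\mathsf A/\sqrt\sigma)\ge\Lambda(\mathsf A)-\frac n2\log\sigma$. This proves (19). ∎
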